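# A short proof of the Sherali–Lee results for set partitioning relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherali and Lee specialized the reformulation-linearization hierarchy to the set partitioning polytope and showed that its first two levels capture several families of inequalities due to Balas. We prove these results by means of one identity: on the variables of any δ + 1 rows, a level-δ solution is a convex combination of integer partitions of those rows, and its own coordinates are the weights. The identity gives both the redundancy of the bound-factor constraints and the convex hull property. Balas' two strengthening rules, and his composition rule for inequalities whose right-hand sides each lie in one row, belong to level two because each involves only three rows. As in the original treatment, the inequalities to which a rule is applied are first imposed on the relaxation. A separate short computation shows that level two also suffices for a composition of two arbitrary parent inequalities, when these are appended to the problem before it is reformulated.

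*Keywords:* Set partitioning; Reformulation-linearization technique; Local distributions; Valid inequalities

## 1. Introduction

Let $A$ be an $m\times n$ zero–one matrix without zero rows or columns, and let $e$ be a vector of ones. We study the problem

$$\text{SP: Minimize } \{cx : Ax=e,\ x\in\{0,1\}^n\}, \tag{1}$$

and write SPP for the convex hull of its feasible solutions.

The reformulation-linearization technique (RLT) of Sherali and Adams [5] associates with SP a sequence of relaxations $\mathrm{SPP}_0,\mathrm{SPP}_1,\ldots$. The main result of Sherali and Lee [7], which they present as a series of propositions and observations, has two parts. First, the bound-factor constraints of each level can be replaced by simple nonnegativity. This leads to a reduced hierarchy, which reaches SPP by the level equal to the independence number of the intersection graph. Second, levels one and two capture the elementary inequalities of Balas [1] and his rules for strengthening and composing them.

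In [7], the replacement of the bound factors is proved by induction on the number of complemented variables, and the convex hull property is drawn from the general theorem of [5] (see also Laurent [4]). Balas' rules are then treated individually by manipulating linearized constraints, with three separate derivations for the composition rule. Here a single identity, Lemma 2, replaces the induction, the appeal to [5], and most of these manipulations. What remains is mainly to choose a set of rows and count them. No result from the literature is used in the proofs.

Reading RLT solutions as local probability distributions is standard; see Bazzi et al. [2, Section 2.2]. Lemma 2 adapts the marginalization argument given there, with each row acting as a variable whose possible values are its columns. Sherali, Adams and Driscoll [6] exploit constraint structure in a related way, by building it into the RLT factors. Karlin, Mathieu and Nguyen [3] decompose Lasserre solutions over sets of variables that can contain only a few ones. Our contribution is to apply the row-wise viewpoint to the results of [7], and to lower the level needed for general compositions.

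Section 2 fixes notation. Section 3 proves the identity and derives the reduced hierarchy and its convergence. Section 4 treats Balas' inequalities, and Section 5 summarizes.

## 2. Notation for rows, columns and partial partitions

Let $M$ and $N$ index the rows and columns of $A$, and let $N_i$ be the set of columns having a one in row $i$. Two distinct columns are *adjacent* if some $N_i$ contains both. A set of columns is *stable* if no two of its members are adjacent. We use the following symbols, largely as in [1, 7].

- $\alpha$: the largest size of a stable set.
- $\bar L(k)$: the columns adjacent to $k$; and $L(k)=N\setminus(\bar L(k)\cup\{k\})$.
- $\bar M_J$: the rows that contain no member of $J\subseteq N$.
- $N_{i,J}$, for $i\in\bar M_J$: the columns of $N_i$ adjacent to no member of $J$.
- $N_R=\bigcup_{i\in R}N_i$, for $R\subseteq M$.
- $x(S)=\sum_{j\in S}x_j$, and $\chi^S$ is the incidence vector of $S$.

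Braces are omitted in subscripts, as in $\bar M_k$ and $N_{i,k}$.

An *$R$-partition* is a stable set $K\subseteq N_R$ that meets $N_i$ for every $i\in R$. For each $i\in R$ it has exactly one member in $N_i$, denoted by $K(i)$. We write $\mathcal P(R)$ for the family of $R$-partitions. The feasible solutions of SP are exactly the vectors $\chi^K$ with $K\in\mathcal P(M)$.

## 3. The hierarchy of relaxations and its row-wise decomposition

The relaxation at level $\delta\ge0$ has a variable $w_J$ for each $J\subseteq N$ with $|J|\le\delta+1$, where $w_\emptyset=1$ and $w_{\{j\}}=x_j$. For a polynomial $P$ of degree at most $\delta+1$, its linearization $[P]_L$ is obtained by using $x_j^2=x_j$ and then replacing each product $\prod_{j\in J}x_j$ by $w_J$. The polyhedron $\mathrm{SPP}_\delta$ is defined by

$$\sum_{j\in N_i}w_{J\cup\{j\}}=w_J\qquad \forall i\in M,\ |J|\le\delta, \tag{2}$$

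$$\Big[\prod_{j\in J_1}x_j\prod_{j\in J_2}(1-x_j)\Big]_L\ge0\qquad \forall J_1,J_2 \text{ disjoint},\ |J_1\cup J_2|\le\delta+1. \tag{3}$$

The bound-factor constraints (3) include the simple restrictions

$$w_J\ge0\qquad\forall\, |J|\le\delta+1. \tag{4}$$

The next two lemmas assume only (2) and (4).

**Lemma 1.** *Let $w$ satisfy (2) and (4), and let $|J|\le\delta+1$. Then $w_J\le w_I$ for all $I\subseteq J$, and $w_J=0$ if $J$ is not stable.*

**Proof.** Let $j\in J$, choose a row $i$ containing $j$, and write (2) for $i$ and $J\setminus\{j\}$. One term on the left is $w_J$, so $w_J\le w_{J\setminus\{j\}}$. If row $i$ also contains another member of $J$, then the term of that member already equals the right-hand side, so $w_J=0$. □

**Lemma 2.** *Let $w$ satisfy (2) and (4), and let $R\subseteq M$. Suppose that $|R|\le\delta+1$ or that $\alpha\le\delta$. Then, for every polynomial $P$ of degree at most $\delta+1$ in the variables $x_j$, $j\in N_R$,*

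$$[P]_L=\sum_{K\in\mathcal P(R)}w_K\,P(\chi^K). \tag{5}$$

**Proof.** A stable subset of $N_R$ has no more members than the number of rows of $R$ that it meets. In particular, every $w_K$ in (5) is defined. By linearity, it suffices to show that

$$w_J=\sum_{K\in\mathcal P(R),\ K\supseteq J}w_K\qquad\forall J\subseteq N_R,\ |J|\le\delta+1. \tag{6}$$

If $J$ is not stable, both sides vanish. For stable $J$, we use induction on the number of rows of $R$ that $J$ misses. If it misses none, then $J$ is the only $R$-partition containing $J$. If it misses row $i\in R$, then $|J|\le\min\{|R|-1,\alpha\}\le\delta$. Hence (2) applies, and

$$w_J=\sum_{j\in N_i}w_{J\cup\{j\}}=\sum_{j\in N_i}\ \sum_{K\supseteq J\cup\{j\}}w_K=\sum_{K\supseteq J}w_K,$$

since each $K\in\mathcal P(R)$ has exactly one member in $N_i$. □

Taking $P=1$ shows that the weights $w_K$ sum to one. Thus linearization is an average over $R$-partitions, and both structural results follow at once.

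**Proposition 1** (Sherali and Lee [7, Proposition 1]). *At every level $\delta$, the constraints (2) and (4) imply (3).*

**Proof.** Form $R$ by choosing one row containing each column of $J_1\cup J_2$, so that $|R|\le\delta+1$. The product in (3) is nonnegative at every zero–one vector. By (5), so is its linearization. □

By Lemma 1, we may also delete the variables indexed by nonstable sets. Once these are zero, equation (2) reads $0=0$ if $J$ is not stable, and $w_J=w_J$ if $J$ is stable and meets $N_i$. Therefore $\mathrm{SPP}_\delta$ is equivalent to the following system in nonnegative variables indexed by stable sets, which is the reduced formulation of [7]:

$$\sum_{j\in N_{i,J}}w_{J\cup\{j\}}=w_J\qquad\forall J\text{ stable},\ |J|\le\delta,\ i\in\bar M_J. \tag{7}$$

**Proposition 2** (cf. [7, Section 3]). *Let $X_\delta$ be the projection of $\mathrm{SPP}_\delta$ onto the $x$-space. Then*

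$$\{x\ge0:Ax=e\}=X_0\supseteq X_1\supseteq\cdots\supseteq \mathrm{SPP},$$

*and $X_\delta=\mathrm{SPP}$ whenever $\delta\ge\min\{\alpha,m-1\}$.*

**Proof.** The description of $X_0$ and the nesting are read off from (2) and (4). Each solution of SP extends to $\mathrm{SPP}_\delta$ by $w_J=\prod_{j\in J}x_j$, so $X_\delta\supseteq\mathrm{SPP}$. If $\delta\ge\min\{\alpha,m-1\}$, then Lemma 2 applies with $R=M$. It exhibits $x$ as the convex combination $\sum_{K\in\mathcal P(M)}w_K\chi^K$. □

## 4. Balas' inequalities at the first two levels

We now consider inequalities of the form $x_k\le x(S)$, where $S\subseteq L(k)$. Balas' *elementary inequalities* are those with $S=N_{i,k}$ for some $i\in\bar M_k$. We quote his rules in the form given in [7]. The first result, whose short argument is essentially that of [7], explains how a strengthened elementary inequality is imposed on a relaxation.

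**Proposition 3** ([7, Propositions 2 and 4]). *Let $k\in N$, $i\in\bar M_k$ and $Q\subseteq N_{i,k}$.*

(a) *The inequality $x_k\le x(Q)$ holds at every point of $\mathrm{SPP}_1$ at which $w_{jk}=0$ for all $j\in N_{i,k}\setminus Q$. In particular, $\mathrm{SPP}_1$ implies every elementary inequality.*

(b) *The inequality $x_k\le x(Q)$ is valid for SPP if and only if these variables vanish at all points of $\mathrm{SPP}_1$ having $x$ binary.*

**Proof.** For (a), equation (7) and Lemma 1 give $x_k=\sum_{j\in Q}w_{jk}\le x(Q)$.

For (b), when $x$ is binary, (3) forces $w_{jk}=x_jx_k$. The points in question are therefore the solutions of SP together with their products. At a solution with $x_k=0$, both conditions hold. At a solution with $x_k=1$, both say that the column chosen in row $i$ belongs to $Q$. □

Accordingly, let sets $Q_{ik}\subseteq N_{i,k}$ be given for $k\in N$ and $i\in\bar M_k$. As in [7], we impose the inequalities $x_k\le x(Q_{ik})$ by fixing

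$$w_{jk}=0\qquad\forall j\in N_{i,k}\setminus Q_{ik},\ i\in\bar M_k,\ k\in N. \tag{8}$$

If these inequalities are valid, then (8) removes no solution of SP. If $Q_{ik}=N_{i,k}$ throughout, then (8) is vacuous.

Suppose that $w\in\mathrm{SPP}_\delta$ satisfies (8), where $\delta\ge1$. Let $|R|\le\delta+1$, and let $K\in\mathcal P(R)$ have $w_K>0$. Then

$$K(i)\in Q_{ik}\qquad\text{whenever } k\in K\text{ and } i\in R\cap\bar M_k. \tag{9}$$

Indeed, $j=K(i)$ lies in $N_{i,k}$ because $K$ is stable, and $w_{jk}\ge w_K>0$ by Lemma 1.

Balas' two strengthening rules delete from $Q_{ik}$ the respective sets

$$T_{ik}=\{j\in Q_{ik}: Q_{hk}\subseteq Q_k(j)\text{ for some }h\in\bar M_k\},$$

$$U_{ik}=\{j\in Q_{ik}: Q_{hk}\cap Q_{hj}=\emptyset\text{ for some }h\in\bar M_k\cap\bar M_j\}.$$

Here $Q_k(j)$ consists of the columns other than $j$ that lie with $j$ in some $Q_{gk}$, $g\in\bar M_k$. All of these are adjacent to $j$.

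**Proposition 4** (cf. [7, Propositions 3 and 5]). *Let $k\in N$ and $i\in\bar M_k$. Every point of $\mathrm{SPP}_2$ satisfying (8) has $w_{jk}=0$ for all $j\in T_{ik}\cup U_{ik}$, and hence satisfies*

$$x_k\le x\big(Q_{ik}\setminus(T_{ik}\cup U_{ik})\big).$$

**Proof.** Let $j\in T_{ik}\cup U_{ik}$, let $h$ be the row witnessing this, and suppose that $w_{jk}>0$. Let $R$ consist of $i$, $h$ and a row containing $k$. By (6), some $K\in\mathcal P(R)$ with $w_K>0$ contains both $j$ and $k$. By (9), $K(h)\in Q_{hk}$.

Under the first rule, $K(h)$ is then adjacent to $j$, although $K$ is stable. Under the second, (9) also gives $K(h)\in Q_{hj}$, although $Q_{hk}\cap Q_{hj}=\emptyset$. Hence $w_{jk}=0$, and Proposition 3(a) yields the inequality. □

The conclusion is again of the form (8). The two rules can therefore be repeated, in any order, without leaving level two.

**Example 1** ([7, Example 1], due to Balas). In this instance $N_{3,1}=\{3,12\}$, $N_{4,1}=\{3,4\}$ and $N_{5,1}=\{3,4,5,12\}$. Let $R$ consist of rows 3 and 4 and a row containing column 1. An $R$-partition containing column 1 must cover row 4 by column 3 or column 4. Both are adjacent to column 12, so (6) gives $w_{1,12}=0$ on $\mathrm{SPP}_2$. The elementary inequality $x_1\le x_3+x_{12}$ thus tightens to $x_1\le x_3$.

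We turn to the composition rule. It starts from two parent inequalities

$$x_k\le x(S_k),\qquad x_h\le x(S_h), \tag{10}$$

where $S_k\subseteq L(k)$, $S_h\subseteq L(h)$, $h\in S_k$ and $k\notin S_h$. It produces

$$x_k\le x(S),\qquad S=(S_k\setminus\{h\})\cup(S_h\cap L(k)). \tag{11}$$

If the incidence vector of a stable set $K$ satisfies (10), then it satisfies (11). To see this, suppose that $k\in K$. Either $K$ meets $S_k\setminus\{h\}$, or it contains $h$ and so meets $S_h$. In the latter case it meets $S_h\cap L(k)$, because $K$ is stable and $k\notin S_h$.

In particular, composition preserves validity for SPP. Comparing coefficients also gives

$$x(S_k\setminus\{h\})+x(S_h)-x(S)=x\big(S_h\cap(S_k\cup\bar L(k))\big).$$

Hence (11) has stronger coefficients than the sum of its parents exactly when $S_h\cap(S_k\cup\bar L(k))\neq\emptyset$.

**Proposition 5** (cf. [7, Proposition 6 and its discussion]). *Let $I$ be a set of $t\ge1$ rows. Any inequality obtained by repeated composition from inequalities $x_l\le x(Q_{il})$ with $i\in I$ holds at every point of $\mathrm{SPP}_t$ satisfying (8). In particular, level two suffices for the composition of any two of the inequalities imposed by (8).*

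**Proof.** Let the resulting inequality be $x_k\le x(S)$, and note that $S\subseteq N_I$. Let $R$ consist of $I$ and a row containing $k$. By (9), each $R$-partition of positive weight satisfies all the starting inequalities. Being stable, it also satisfies $x_k\le x(S)$. Now apply (5) to $P=x(S)-x_k$. □

When $S_k$ and $S_h$ are not each contained in a row, Sherali and Lee append (10) to the problem before applying RLT. They then obtain (11) either by a coefficient reduction or at level $|S_k\cap S_h|+1$. Splitting on the single variable $x_h$ is shorter, and never requires more than level two.

**Proposition 6.** *For arbitrary parents (10), inequality (11) is implied by $\mathrm{SPP}_2$ together with the linearized products of the first parent by $x_k(1-x_h)$ and of the second by $x_kx_h$. If $S_k\cap S_h=\emptyset$, it is already implied by $\mathrm{SPP}_1$ together with the linearized products of both parents by $x_k$.*

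**Proof.** The two products of the first assertion are

$$x_k-w_{kh}\le\sum_{j\in S_k\setminus\{h\}}(w_{jk}-w_{jkh}),\qquad w_{kh}\le\sum_{j\in S_h\cap L(k)}w_{jkh},$$

where the terms indexed by nonstable sets have been dropped. By Lemma 1 and (4), expressions of both kinds are nonnegative for every $j$, so both sums may be extended over $S$. Adding gives $x_k\le\sum_{j\in S}w_{jk}\le x(S)$.

The products by $x_k$ are

$$x_k-w_{kh}\le\sum_{j\in S_k\setminus\{h\}}w_{jk},\qquad w_{kh}\le\sum_{j\in S_h\cap L(k)}w_{jk}.$$

If $S_k\cap S_h=\emptyset$, the two index sets partition $S$, and adding gives the same conclusion. □

## 5. Summary and conclusions

Identity (5) makes the level of a relaxation a matter of counting rows. Choosing one row for each variable in a bound factor proves that the factor constraint is redundant. Choosing all rows gives the convex hull at level $\min\{\alpha,m-1\}$. Choosing three rows accounts for each strengthening rule and for the composition of two inequalities imposed by (8), while repeated compositions drawing on $t$ rows hold at level $t$. The one case not read off from the identity, a composition of two arbitrary appended inequalities, follows at level two by splitting on one variable.

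## References

[1] E. Balas, Some valid inequalities for the set partitioning problem, Ann. Discrete Math. 1 (1977) 13–47.

[2] A. Bazzi, S. Fiorini, S. Pokutta and O. Svensson, No small linear program approximates vertex cover within a factor 2 − ε, arXiv:1503.00753.

[3] A.R. Karlin, C. Mathieu and C.T. Nguyen, Integrality gaps of linear and semi-definite programming relaxations for knapsack, arXiv:1007.1283.

[4] M. Laurent, A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming, Math. Oper. Res. 28 (2003) 470–496.

[5] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero–one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

[6] H.D. Sherali, W.P. Adams and P.J. Driscoll, Exploiting special structures in constructing a hierarchy of relaxations for 0–1 mixed integer problems, Oper. Res. 46 (1998) 396–405.

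[7] H.D. Sherali and Y. Lee, Tighter representations for set partitioning problems, Discrete Appl. Math. 68 (1996) 153–167.
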